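# Asymptotic Response Distributions in the Continuous Linear Model When Reinforcement Depends on the Past

Claude

*Autonomous unpublished manuscript*

This paper finds exactly which smearing distributions make the asymptotic theorem of Suppes [11] true for every contingent schedule. It also extends that theorem to a large class of schedules that depend on the whole history of the experiment.

On trial $n$ a subject gives a response $A_n$ and receives a reinforcement $E_n$, both points of an interval. Reinforcement at $y$ moves the subject's response distribution a fraction $\theta$ of the way toward a *smearing distribution* $K_y$. If $R_n$ and $G_n$ are the marginal distributions of $A_n$ and $E_n$, then

$$R_{n+1}=(1-\theta)R_n+\theta\int K_y\,G_n(dy). \tag{1}$$

Suppes's most general asymptotic theorem concerns a schedule $F(dy\mid x)$ that looks only at the current response. It asserts, without a detailed proof, that $R_n$ has a limit satisfying

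$$R=\iint K_y\,F(dy\mid x)\,R(dx). \tag{2}$$

For such a schedule Equation 1 is the forward equation of a Markov chain, and Doeblin's theory can be used. Once the schedule looks at two responses, Equation 1 no longer determines $R_{n+1}$ from $R_n$.

Earlier work on longer memory is of three kinds. Lamperti and Suppes [9] treated finitely many responses under a positivity condition. Iosifescu and Theodorescu [5] and Norman [10] gave ergodic theorems for learning models on general spaces, assuming summable dependence on the past together with minorization or compactness.

Second, Johansson and Öberg [6] proved uniqueness for positive chains on a finite alphabet with square-summable variations. Johansson, Öberg and Pollicott [7] and Gallesco, Gallo and Takahashi [3] extended this to countable alphabets by means of the Hellinger distance. Their uniqueness results need local comparability or irreducibility, and existence needs separate hypotheses.

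Third, Berbee [1] and Berger, Conache, Johansson and Öberg [2] obtained uniqueness for positive chains on finite alphabets by renewal arguments. The latter allow logarithmic variations $c/\sqrt j$ with $c<2$.

We assume no smoothness or irreducibility. Our standing restriction, Axiom 3 below, says that the remote past and earlier reinforcements may influence the next reinforcement but may not dictate it. Let $v_j$ measure, in squared Hellinger distance, how much the schedule depends on what precedes the last $j$ trials. Let $N(K)$ be the largest number of mutually singular smearing distributions. The results are these.

1. Suppose the $K_y$ overlap one fixed distribution uniformly (Condition D), and $\sum v_j<\infty$. Then the distribution of the *entire future* of the experiment converges in total variation, uniformly in the initial state, to a mixture of at most $N(K)$ ergodic processes. For finite memory the convergence is geometric.
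2. If Condition D fails, Equation 2 has no solution for some schedule.
3. If $N(K)\ge2$, summability of $v_j$ cannot be replaced by any nonsummable monotone bound.
4. If Condition D holds and $N(K)=1$, finite blocks of trials still converge when $2jv_j\le1-\gamma/\sqrt{\log j}$ for some $\gamma>0$ and all large $j$. Unless all $K_y$ coincide, $R_n$ can diverge when $2jv_j\le1+2/\log j$ for all large $j$.

The last result identifies the critical constant and leaves a second-order gap.

## Axioms

Responses and reinforcements lie in a nondegenerate interval $I$, which may be unbounded. All sets and kernels are Borel. We fix $0<\theta<1$ and put $q=1-\theta$.

For probability measures let $d(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$. We call $1-d(\mu,\nu)$ their *overlap*. It is the mass of $\mu\wedge\nu$, and also the probability of agreement in a maximal coupling. Their *affinity* is $\operatorname{aff}(\mu,\nu)=\int\sqrt{d\mu\,d\nu}$. We use the standard inequalities

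$$1-\operatorname{aff}\le d\le\sqrt{2(1-\operatorname{aff})}. \tag{3}$$

A *history* $s$ is any finite, possibly empty, sequence of pairs $(x,y)$. A *state* is any pair $z=(\mu,s)$, where $\mu$ is a distribution on $I$. An ordinary experiment starts at $(R_1,\emptyset)$. A *schedule* is a kernel $F(dy\mid x,s)$.

Axiom 1. *In state $(\mu,s)$ the response $x$ has distribution $\mu$, and given $x$ the reinforcement has distribution $F(\cdot\mid x,s)$.*

Axiom 2. *After the outcome $(x,y)$, the distribution $\mu$ becomes $q\mu+\theta K_y$, and $(x,y)$ is appended to $s$.*

Axiom 3. *There are $\ell\ge0$ and $\beta>0$ such that $F(\cdot\mid x,s)$ and $F(\cdot\mid x,s')$ overlap by at least $\beta$ whenever $s$ and $s'$ have the same last $\ell$ responses.*

The axioms are assumed in every theorem, and the schedules constructed in the theorems satisfy them. For $j\ge1$ define

$$v_j=\sup\bigl[1-\operatorname{aff}(F(\cdot\mid x,s),F(\cdot\mid x,s'))\bigr],\qquad w_j=\sup d(F(\cdot\mid x,s),F(\cdot\mid x,s')).$$

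The suprema are over all $x$ and all histories with the same last $j$ trials. The two histories may have different lengths, so these coefficients also measure dependence on the trial number. By Equation 3, $v_j\le w_j\le\sqrt{2v_j}$.

Axiom 3 is automatic if the schedule ignores past reinforcements and $v_j\to0$. In particular it holds for all the schedules in Suppes's asymptotic theorems. It cannot simply be dropped, since strict alternation between two reinforcements with different smearing distributions makes $R_n$ oscillate.

Our hypothesis on smearing is a form of Doeblin's condition.

Condition D. *There are a distribution $\varphi$ and an $\varepsilon>0$ such that every $K_y$ overlaps $\varphi$ by at least $\varepsilon$.*

It implies $N(K)\le1/\varepsilon$, because mutually singular measures $K_y\wedge\varphi$ have sum at most $\varphi$.

We write $Z_n$ for the state after $n$ trials, and $P_z$ for the distribution of $(A_1,E_1,A_2,E_2,\ldots)$ when $Z_0=z$. If $Z_0$ has distribution $\rho$ we write $P_\rho$. The shift $T$ deletes the first trial, so that $T^nP_z=\mathbb E_zP_{Z_n}$.

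## Comparison of Two Experiments

Write $(\mu,s)\sim_j(\mu',s')$ if the histories have the same last $j$ trials and $d(\mu,\mu')\le q^j$. Any two states become so related after $j$ common outcomes. One further common outcome turns $\sim_j$ into $\sim_{j+1}$. The first lemma adapts the Hellinger argument of [7].

LEMMA 1. *If $z\sim_jz'$, the distributions of the next trial are at distance at most $q^j+w_j$. Those of the next $n$ trials have affinity at least $\prod_{i=j}^{j+n-1}(1-q^i)(1-v_i)$. If $\sum v_j<\infty$, then*

$$\eta_j:=\sup_{z\sim_jz'}d(P_z,P_{z'})\to0 .$$

PROOF. For the first assertion, couple the responses maximally and then the reinforcements. The affinity for one trial is

$$\int\operatorname{aff}(F(\cdot\mid x,s),F(\cdot\mid x,s'))\sqrt{d\mu\,d\mu'}\ge(1-v_j)(1-q^j).$$

Integrating out successive trials, beginning with the last, gives the product. Equation 3 now bounds the distance on any finite number of trials by $[2\sum_{i\ge j}(q^i+v_i)]^{1/2}$. The same bound therefore holds for the whole sequence. Q.E.D.

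LEMMA 2. *For $a>0$ and $j\ge1$ there is $c(a,j)>0$ with the following property. Two experiments whose initial response distributions overlap by at least $a$ can be coupled so that $Z_{\ell+j}\sim_jZ'_{\ell+j}$ with probability at least $c(a,j)$.*

PROOF. On each trial, couple the responses maximally and then the reinforcements. Whatever has happened before trial $t$, the two response distributions dominate $q^{t-1}\mu$ and $q^{t-1}\mu'$. The responses therefore agree with conditional probability at least $aq^{t-1}$.

If $t>\ell$ and all responses through trial $t$ agree, the reinforcements agree with conditional probability at least $\beta$. Hence the last $j$ outcomes agree with probability at least $\beta^j\prod_{t=1}^{\ell+j}aq^{t-1}$. Q.E.D.

Maximal couplings on Borel spaces can be chosen measurably, so the lemma also applies to random initial states.

LEMMA 3. *Assume Condition D. For each $j$ there are $L$, $c>0$ and a distribution $\rho$ of states with the following property. From every initial state, $Z_L$ can be coupled with a state $W$ of distribution $\rho$ so that $P(Z_L\sim_jW)\ge c$.*

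PROOF. After one trial the response distribution overlaps $\varphi$ by at least $\theta\varepsilon$. Apply Lemma 2 to $Z_1$ and the fixed state $z_*=(\varphi,\emptyset)$. Q.E.D.

Call a distribution $\nu$ on outcome sequences *attainable* if $\nu\ll P_\rho$ for some $\rho$.

LEMMA 4. *If $\nu$ is attainable, there are distributions $\rho_n$ of states with $d(T^n\nu,P_{\rho_n})\to0$.*

PROOF. Let $f=d\nu/dP_\rho$, and let $f_n$ be its conditional expectation given the first $n$ trials. Then $f_n\to f$ in $L^1$. Moreover $T^n(f_nP_\rho)=\mathbb E_\rho[f_nP_{Z_n}]$, which has the form $P_{\rho_n}$. Q.E.D.

## Derivation of the Asymptotic Distributions

We use the following theorem of Komorník and Lasota [8]. Let $\Lambda$ be a probability measure, and let $U$ be a linear operator on $L^1(\Lambda)$ carrying densities to densities. Suppose there are $\delta>0$ and $\kappa<1$ such that, for every density $f$,

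$$\int_BU^nf\,d\Lambda\le\kappa\qquad\text{whenever }\Lambda(B)\le\delta\text{ and }n\ge n_0(f).$$

Then $U$ permutes a finite family of densities with disjoint supports, and for every density $f$ some convex combination $f^*$ of this family satisfies $\|U^n(f-f^*)\|_1\to0$.

THEOREM 1. *Assume Condition D and $\sum v_j<\infty$. There are stationary ergodic distributions $\Pi_1,\ldots,\Pi_r$, with $r\le N(K)$, and for each state $z$ a convex combination $\Pi_z$ of them, such that*

$$e_n:=\sup_z d(T^nP_z,\Pi_z)\to0. \tag{4}$$

*In particular $R_n$ and $G_n$ converge in total variation, and their limits satisfy $R=\int K_y\,G(dy)$. For a schedule $F(dy\mid x)$ this is Equation 2.*

PROOF. Fix $j$ with $\eta_j\le\frac12$, and put $L=\ell+j$. Suppose random states with distributions $\rho$ and $\rho'$ can be coupled so that, with probability at least $b$, their response distributions overlap by at least $a$. Lemma 2 and the convexity of $d$ give

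$$d(T^LP_\rho,T^LP_{\rho'})\le1-\tfrac12b\,c(a,j). \tag{5}$$

*Convergence from one state.* Apply Equation 5 to the pair $Z_1,z_*$, whose overlap is at least $\theta\varepsilon$. Apply it also to the pair $Z_0,Z_1$, whose overlap is at least $q$. Put $\Phi=T^LP_{z_*}$. By Lemma 4 there is $c_1>0$ such that every attainable $\nu$ satisfies

$$\limsup_n d(T^n\nu,\Phi)\le1-c_1,\qquad \limsup_n d(T^n\nu,T^{n+1}\nu)\le1-c_1. \tag{6}$$

Fix $z$ and let $\Lambda=\sum_{n\ge0}2^{-n-2}T^n(P_z+\Phi)$. This measure has the form $P_\rho$, and it satisfies $T\Lambda\le2\Lambda$ and $\Phi\le4\Lambda$. Thus $T$ acts on the distributions $\nu\ll\Lambda$, all of which are attainable. By the first part of Equation 6, for large $n$ we have $T^n\nu(B)\le1-c_1/4$ for every $B$ with $\Lambda(B)\le c_1/8$.

The Komorník–Lasota theorem now supplies finitely many mutually singular distributions permuted by $T$. By the second part of Equation 6, the permutation is the identity. Hence $T^n\nu$ converges to a mixture of these distributions for every $\nu\ll\Lambda$, and in particular for $\nu=P_z$.

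Each member $\Pi$ of the family is ergodic. For if $B$ is invariant and $\Pi(B)>0$, then $\Pi(\cdot\mid B)$ is stationary and so is a mixture of the family. Being absolutely continuous with respect to $\Pi$, it equals $\Pi$.

*The number of limits.* Let $\Pi\ne\Pi'$ be attainable, stationary and ergodic, with reinforcement marginals $G$ and $G'$. We claim that $K_y\perp K_{y'}$ for $G\otimes G'$-almost every $(y,y')$.

Otherwise there are $a,b>0$ such that $K_y$ and $K_{y'}$ overlap by at least $a$ on a set of measure $2b$. By Lemma 4, $\Pi$ and $\Pi'$ are total variation limits of sequences $P_{\rho_n}$ and $P_{\rho_n'}$. Run one trial of each of these independently. For large $n$ the resulting response distributions overlap by at least $\theta a$ with probability at least $b$. Applying Equation 5 and passing to the limit, we get $d(\Pi,\Pi')<1$. This is impossible, since distinct ergodic distributions are mutually singular.

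Given $r$ distinct attainable ergodic distributions, independent samples from their reinforcement marginals therefore give $r$ mutually singular smearing distributions. So there are at most $N(K)$ of them in all, and one list serves for every $z$.

*Uniformity.* Put $e_n(z)=d(T^nP_z,\Pi_z)$, which decreases to zero for each $z$. Since $\Pi_z=\mathbb E_z\Pi_{Z_t}$, we have $e_{n+t}(z)\le\mathbb E_ze_n(Z_t)$. Also $e_n(z)\le e_n(z')+2\eta_j$ when $z\sim_jz'$.

Now let $j$ be arbitrary, and take $L,c,\rho$ from Lemma 3. Using an independent coin, select a part of the event $\{Z_L\sim_jW\}$ of probability exactly $c$. Splitting the expectation on this event gives

$$e_{n+L}\le\int e_n(z)\,\rho(dz)+2c\eta_j+(1-c)e_n .$$

The integral tends to zero by dominated convergence, so $\lim e_n\le2\eta_j$. Letting $j\to\infty$ proves Equation 4. The last assertions follow from Equation 1. Q.E.D.

The bound $N(K)$ is attained. Take $N(K)$ mutually singular distributions $K_{y_i}$, carried by the sets $B_i$ of a partition of $I$, and reinforce $y_i$ after a response in $B_i$. The initial distributions $K_{y_i}$ then give different ergodic limits.

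THEOREM 2. *Assume Condition D. If $w_j$ tends to zero geometrically, in particular if the schedule has finite memory, then so does $e_n$. If $w_j=O(j^{-1-\alpha})$ with $\alpha>0$, then $e_n=O(n^{-\alpha})$.*

PROOF. Put $u_j=q^j+w_j$, $U_j=\sum_{i\ge j}u_i$ and $D_n(z)=T^nP_z-\Pi_z$. Then $D_{t+n}(z)=\mathbb E_zD_n(Z_t)$. With $\|D\|=\sup_B|D(B)|$, let

$$C(j,n)=\sup_{z\sim_jz'}\|D_n(z)-D_n(z')\|.$$

Coupling one trial at a time gives

$$C(j,0)\le2U_j,\qquad C(j,n)\le C(j+1,n-1)+2u_je_{n-1}.$$

Consider two experiments started at $z$. They can be coupled so that trials $k+1,\ldots,k+j$ of the first agree with trials $m+k+1,\ldots,m+k+j$ of the second, except with probability at most $2e_k$. Therefore

$$\|D_{n+k+j}(z)-D_{n+m+k+j}(z)\|\le4e_ke_n+C(j,n).$$

Let $m\to\infty$ and iterate the bound on $C$. With $e_n=1$ for $n<0$, we obtain for $n\ge0$

$$e_{n+k+j}\le4e_ke_n+2\sum_{i\ge0}u_{j+i}\,e_{n-1-i}. \tag{7}$$

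By Theorem 1 we can make $4e_k+2U_j$ as small as we please. In the geometric case make it less than 1, and then choose $t<1$ so near 1 that

$$4e_k+2\sum_{i\ge0}u_{j+i}t^{-1-i}\le t^{k+j}.$$

Induction in Equation 7 gives $e_n\le t^{n-k-j}$.

In the polynomial case make it at most $3^{-\alpha}/2$, and split the sum at $h=\lfloor n/2\rfloor$. With $n'=n+k+j$ we get $e_{n'}\le\frac123^{-\alpha}e_h+2U_h$. For large $n$ we have $n'\le3h$, and hence $(n')^\alpha e_{n'}\le\frac12h^\alpha e_h+O(1)$. It follows that $n^\alpha e_n$ is bounded. Q.E.D.

We next show that Condition D is necessary.

THEOREM 3. *The following are equivalent.*

(a) *Condition D holds.*

(b) *For every schedule with $\sum v_j<\infty$ and every $R_1$, the sequence $R_n$ converges in total variation.*

(c) *For every schedule of the form $F(dy\mid x)$, some distribution $R$ satisfies Equation 2.*

PROOF. Theorem 1 shows that (a) implies (b), and Equation 1 shows that (b) implies (c).

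Suppose (a) fails. Choose $y_1$ arbitrarily and put $C_1=I$. For $j\ge2$ choose $y_j$ so that $K_{y_j}$ overlaps the average of $K_{y_1},\ldots,K_{y_{j-1}}$ by at most $4^{-j}/j$. A Hahn decomposition gives a set $C_j$ with

$$K_{y_j}(C_j)\ge1-4^{-j},\qquad K_{y_i}(C_j)\le4^{-j}\quad(i<j).$$

The sets $B_j=C_j\setminus\bigcup_{k>j}C_k$ are disjoint, and $K_{y_j}(B_j)\ge1-2^{-j}$. Let $g=j+1$ on $B_j$ and $g=1$ outside these sets. Reinforce $y_{g(x)}$ after the response $x$.

If $R$ solved Equation 2, the numbers $R(g=j)$ would form a stationary distribution for the Markov chain with transition probabilities $p_{jk}=K_{y_j}(g=k)$. But $p_{j,j+1}\ge1-2^{-j}$, so from each state this chain moves upward forever with positive probability. Every state is transient, and no stationary distribution exists. Q.E.D.

## Some Examples

*Example 1. Parabolic smearing.* On the circle, any smearing density of the form $k(x-y)$ satisfies Condition D with $\varphi$ uniform. Suppes's parabolic density is positive on an arc of length $2(3/4)^{1/3}\approx1.82$. Three disjoint arcs of this length fit on the circle and four do not, so $N(K)=3$. Thus every rule that computes the reinforcement from the last $m$ responses, however discontinuous, gives geometric convergence to a mixture of at most three ergodic processes.

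*Example 2. Trigonometric and exponential smearing.* Suppes's other two densities are positive almost everywhere, so $N(K)=1$. For the schedules of Theorem 1, the limit does not depend on the initial state.

*Example 3. Normal smearing on the line.* Let $K_y$ be normal with mean $y$ and variance 1. Condition D fails. If $F(\cdot\mid x)$ is normal with mean $x$ and variance 1, Equation 2 requires the characteristic function to satisfy $\hat R(t)=e^{-t^2}\hat R(t)$, which is impossible. On an unbounded interval, therefore, the smoothness axioms of [11] do not suffice for the asymptotic theorem.

## Further Results for Schedules with Long Memory

Throughout this section $b_1\ge b_2\ge\cdots$ are numbers in $[0,1)$. When two smearing distributions are mutually singular, the memory hypothesis of Theorem 1 is exact.

THEOREM 4. *If $N(K)\ge2$ and $\sum b_j=\infty$, there is a schedule with $v_j\le b_j$ for all $j$ such that $R_n$ does not converge weakly, whatever $R_1$ may be.*

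PROOF. Choose $y_0,y_1$ and $B$ with $K_{y_0}(B)=0$ and $K_{y_1}(B)=1$. Let $\sigma_n$ be a sequence of zeros and ones. Ordinarily reinforce $y_1$ if the response is in $B$, and $y_0$ otherwise. After a history of length $n\ge1$, override this rule with probability $b_n$ and reinforce $y_{\sigma_n}$. Then $v_j\le w_j\le b_j$, and Axiom 3 holds with $\ell=0$ and $\beta=1-b_1$.

Equation 1 gives

$$R_{n+2}(B)-\sigma_n=(1-\theta b_n)\,[R_{n+1}(B)-\sigma_n].$$

Let $\sigma$ consist of alternating runs, the $k$th so long that the product of $1-\theta b_n$ over it is at most $1/k$. Then $R_n(B)$ has both 0 and 1 as limit points. Since $R_n$ is within $q^{n-1}$ of a mixture of $K_{y_0}$ and $K_{y_1}$, both of these distributions are limit points of $R_n$. Q.E.D.

When no two smearing distributions are mutually singular, longer memory is allowed, because any two experiments can be brought together.

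LEMMA 5. *Assume Condition D, $N(K)=1$ and $v_j\to0$. For each $j$ there are $L$ and $c>0$ such that any two experiments can be coupled with $P(Z_L\sim_jZ_L')\ge c$.*

PROOF. Choose $i$ with $q^i+w_i\le\frac12$, and let $L_0,c_0,\rho$ be given by Lemma 3 for this $i$. Let $G$ be the distribution of $E_1$ under $P_\rho$, and $G_z$ that of $E_{L_0+1}$ under $P_z$. By Lemma 1, each $G_z$ overlaps $G$ by at least $h=c_0/2$.

Any two smearing distributions have positive overlap. So for some $a>0$, the set $V$ of pairs $(y,y')$ for which $K_y$ and $K_{y'}$ overlap by less than $a$ has $(G\otimes G)(V)\le h^2/2$. Hence

$$(G_z\otimes G_{z'})(V^c)\ge\bigl((G_z\wedge G)\otimes(G_{z'}\wedge G)\bigr)(V^c)\ge h^2/2 .$$

Run the two experiments independently for $L_0+1$ trials, and then apply Lemma 2 with overlap $\theta a$. Q.E.D.

Define

$$Q_n=\prod_{j=1}^{n-1}(1-b_j),\qquad S_n=\sum_{j=1}^n\frac{Q_j}{\sqrt j}\ge1 .$$

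THEOREM 5. *Assume Condition D and $N(K)=1$. Suppose that $v_j\le b_j$ for all large $j$, and that*

$$\sum_n(Q_n/S_n)^2=\infty. \tag{8}$$

*Then there is a stationary distribution $\Pi$ such that, for every $k$, the distribution of trials $n+1,\ldots,n+k$ converges in total variation to the $k$-trial marginal of $\Pi$, uniformly in the initial state.*

The block coupling of [2] loses a constant factor on each block when it converts affinity into overlap. We avoid the repeated conversion by applying, on every trial, the Cauchy–Schwarz bound familiar from Le Cam's two-point method.

PROOF. Equation 8 forces $b_j\to0$. Fix $j_0$ such that $v_j\le b_j$ for $j\ge j_0$ and $\prod_{j\ge j_0}(1-q^j)\ge\frac12$. For $j\ge j_0$ put

$$\lambda_j=(1-q^j)(1-b_j),\qquad\psi_j=Q_{j_0}\lambda_{j_0}\cdots\lambda_{j-1},$$

so that $Q_j/2\le\psi_j\le Q_j$. Take $L$ and $c$ from Lemma 5 for $j_0$.

Fix $k$. For an event $B$ depending on the first $k$ trials, let

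$$g_n(z)=T^nP_z(B),\qquad M_n=\sup g_n,\qquad m_n=\inf g_n,\qquad O_n=M_n-m_n .$$

Since $g_{n+1}(z)=\mathbb E_zg_n(Z_1)$, the sequence $M_n$ decreases and $m_n$ increases. Let $\omega=\lim_n\sup_BO_n$. We suppose $\omega>0$ and derive a contradiction.

*An inequality for one trial.* Define

$$H_n(j,r)=\inf_{z\sim_jz'}\Bigl\{\sqrt{M_n-g_n(z)+r^2}+\sqrt{g_n(z')-m_n+r^2}\Bigr\}.$$

For distributions $\nu,\nu'$ and nonnegative functions $f,f'$, the Cauchy–Schwarz inequality gives

$$\Bigl(\int f\,d\nu\Bigr)^{1/2}+\Bigl(\int f'\,d\nu'\Bigr)^{1/2}\ge\int\bigl(\sqrt f+\sqrt{f'}\bigr)\sqrt{d\nu\,d\nu'}. \tag{9}$$

Apply this to the distributions of the next outcome from states $z\sim_jz'$, where $j\ge j_0$. By Lemma 1,

$$\sqrt{M_n-g_{n+1}(z)+r'^2}+\sqrt{g_{n+1}(z')-m_n+r'^2}\ge\lambda_jH_n(j+1,r').$$

If $u,t\ge0$ and $0<r\le r'$, then $\sqrt{u+t+r'^2}\le\sqrt{u+r^2}+(r'-r)+t/(2r)$. Using this with $t=M_n-M_{n+1}$ and with $t=m_{n+1}-m_n$, we obtain

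$$H_{n+1}(j,r)\ge\lambda_jH_n(j+1,r')-2(r'-r)-\frac{O_n-O_{n+1}}{2r}. \tag{10}$$

*An upper bound for short agreement.* Lemma 5 gives

$$O_{n+L}\le(1-c)O_n+c\sup_{z\sim_{j_0}z'}[g_n(z)-g_n(z')].$$

So the infimum of $[M_n-g_n(z)]+[g_n(z')-m_n]$ over these pairs is at most $(O_n-O_{n+L})/c$. Consequently

$$H_n(j_0,r)\le\sqrt{2(O_n-O_{n+L})/c}+2r. \tag{11}$$

*Choice of scales.* For $J=4^i$ put $t_J=J(Q_J/S_J)^2$. Since $Q_n/S_n$ decreases, Equation 8 and Cauchy condensation give $\sum t_J=\infty$. Call $J\ge4$ *good* if $Q_J\ge Q_{J/4}/4$. If $J$ is not good, then $t_J\le t_{J/4}/4$. The sum over good $J$ therefore also diverges.

For good $J$, monotonicity of $b_j$ gives $(1-b_J)^{3J/4}\ge\frac14$. If also $J\ge j_0$, then

$$\lambda_J\cdots\lambda_{3J-1}\ge\tfrac12(1-b_J)^{2J}\ge\kappa:=1/128 .$$

*A lower bound for long agreement.* Put $\tau=\kappa^2\omega/128$, and choose $n_0$ with $\sup_BO_{n_0}\le\omega+\tau$. By Lemma 1 there is $J_0>\max(n_0,j_0,L)$ such that $|g_{n_0}(z)-g_{n_0}(z')|\le\omega/2$ for every $B$ whenever $z\sim_{J_0}z'$.

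Let $n_1>n_0$ be arbitrarily large, and now fix $B$ with $O_{n_1}\ge\omega-\tau$. Then $O_{n_0}-O_{n_1}\le2\tau$, and

$$H_{n_0}(J_0,0)\ge\sqrt{O_{n_0}-\omega/2}\ge\sqrt\omega/2 .$$

Let $J$ be good with $J_0\le J\le n_1/4$, and let $J\le n<2J$. Apply Equation 9 to the next $n-n_0$ trials from states $z\sim_Jz'$. It gives

$$\sqrt{M_{n_0}-g_n(z)}+\sqrt{g_n(z')-m_{n_0}}\ge\kappa\sqrt\omega/2 .$$

Replacing $M_{n_0},m_{n_0}$ by $M_n,m_n$ lowers the left side by at most $2\sqrt{2\tau}=\kappa\sqrt\omega/4$. Hence, for every $r$,

$$H_n(J,r)\ge h:=\kappa\sqrt\omega/4. \tag{12}$$

*Joining the bounds.* Put

$$\xi=Q_J/S_J,\qquad\zeta=\frac{h}{4(1+2\sqrt{j_0})},\qquad r_j=\zeta\xi\sqrt j .$$

For $j_0\le j<J$, use Equation 10 at time $n+J-1-j$ with $r=r_j$ and $r'=r_{j+1}$. Multiply by $\psi_j$ and add. The terms in $H$ telescope, since $\psi_j\lambda_j=\psi_{j+1}$. Also

$$2r_{j_0}+2\sum_{j=j_0}^{J-1}\psi_j(r_{j+1}-r_j)\le2\zeta\sqrt{j_0}\,Q_J+\zeta\xi S_J=hQ_J/4 .$$

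With $n'=n+J-j_0$, Equations 11 and 12 and the bound $\psi_J\ge Q_J/2$ therefore yield

$$\frac{hQ_J}4\le\sqrt{\frac{2(O_{n'}-O_{n'+L})}{c}}+\frac1{2\zeta\xi}\sum_{j=j_0}^{J-1}\frac{Q_j}{\sqrt j}\,(O_{n+J-1-j}-O_{n+J-j}).$$

All the time indices lie between $J$ and $4J$. Put $\Delta=(O_J-O_{4J})/J$. Average over $J\le n<2J$, use the concavity of the square root, and divide by $S_J\ge1$. The result is

$$\frac{h\xi}4\le\sqrt{\frac{2L\Delta}{c}}+\frac{\Delta}{2\zeta\xi}.$$

Thus $\Delta\ge\delta\xi^2$ for some $\delta>0$ independent of $J$, $B$ and $n_1$. In other words, $O_J-O_{4J}\ge\delta t_J$. Summing over the good $J$ between $J_0$ and $n_1/4$ gives $1\ge\delta\sum t_J$, which is false for large $n_1$. Hence $\omega=0$.

Finally, $T^{n+m}P_z$ is a mixture of the distributions $T^nP_{z'}$. The $k$-trial marginals are therefore uniformly Cauchy, with a limit independent of $z$. These limits are consistent and shift invariant, and they define $\Pi$. Q.E.D.

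COROLLARY. *Equation 8 holds if, for some $\gamma>0$, we have $nQ_n^2\ge\exp(\gamma\sqrt{\log n})$ for infinitely many $n$. In particular it holds if $2jb_j=1-\gamma/\sqrt{\log j}$ for all large $j$.*

PROOF. Since $S_m\le2S_{m-1}$, we have $\log(S_m/S_{m-1})\le2m^{-1/2}Q_m/S_m$. If the series in Equation 8 converged, the Cauchy–Schwarz inequality applied to its tails would give $\log S_n=o(\sqrt{\log n})$. This contradicts the hypothesis, because $S_n\ge\sqrt n\,Q_n$. In the particular case, $\log(nQ_n^2)=2\gamma\sqrt{\log n}+O(1)$. Q.E.D.

Theorem 5 also applies to ordinary chains of infinite order. Given a positive continuous transition function $g$ on a finite alphabet, take $K$ constant, let the reinforcements represent the letters, and complete each history by a fixed infinite past. Such pasts are dense, and $v_j\le(\operatorname{var}_j\log g)^2/8$. We obtain uniqueness, and uniform convergence from all pasts, whenever

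$$\operatorname{var}_j\log g\le\frac2{\sqrt j}\Bigl(1-\frac\gamma{\sqrt{\log j}}\Bigr)$$

for some $\gamma>0$ and all large $j$. This includes the uniqueness theorem of [2], as well as cases in which $\sqrt j\operatorname{var}_j\log g\to2$.

Our last theorem shows that the constant $\frac12$ in the bound on $jv_j$ cannot be increased. It builds on the renewal chain of Hofbauer [4], which has two stationary regimes. We add rare switches between them.

THEOREM 6. *If the $K_y$ are not all equal and $\sum Q_n^2<\infty$, there is a schedule with $v_j\le b_j$ for all $j$ such that $R_n$ does not converge weakly, whatever $R_1$ may be.*

PROOF. Choose distinct points $y_0,y_+,y_-$ with $K_{y_0}\ne K_{y_+}$. Put $p_j=1-(1-b_j)^2$. This sequence is nonincreasing, and its sum diverges because $Q_n\to0$.

Call a history *active* if its last reinforcement other than $y_0$ exists and is $y_+$. Its *age* is then the number of trials since that reinforcement. Let $\sigma_n$ be a sequence of zeros and ones. On the first trial reinforce $y_0$. After a history of length $n\ge1$, reinforce $y_0$ with these exceptions:

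- if the history is inactive, reinforce $y_+$ with probability $\sigma_np_n$;
- if it is active with age $a\ge1$, reinforce $y_+$ with probability $p_a$;
- if it is active with age 0, reinforce $y_-$ with probability $(1-\sigma_n)p_n$.

The point $y_0$ always has probability at least $1-p_1$, so Axiom 3 holds.

Consider two histories with the same last $j$ trials. If these trials contain a reinforcement other than $y_0$, the same rule applies to both, with the same age if they are active. If not, each history is inactive or has age at least $j$. In either case the two reinforcement distributions are equal, or they give probabilities in $[0,p_j]$ to one and the same point and the remainder to $y_0$. Their affinity is thus at least $\sqrt{1-p_j}$, and so $v_j\le b_j$.

While the history stays active, the occurrences of $y_+$ follow a renewal process with mean gap $m=1+\sum Q_n^2<\infty$. Choose a bounded continuous $f$ with $\int f\,dK_{y_0}=0$ and $\int f\,dK_{y_+}=1$.

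If $\sigma_n=1$ from some point on, the history almost surely becomes active and remains so. The frequency of $y_+$ tends to $1/m$, and Equation 1 gives $\limsup\int f\,dR_n\ge1/m$.

If $\sigma_n=0$ from some point on, inactivity is thereafter permanent. Along almost every uninterrupted renewal sequence $t_k\sim km$ we have $\sum p_{t_k}=\infty$. An active history therefore almost surely becomes inactive, and $\int f\,dR_n\to0$.

Each $R_n$ depends on only finitely many terms of $\sigma$. We can thus choose alternating runs so long that $\int f\,dR_n$ exceeds $1/(2m)$ infinitely often and falls below $1/(4m)$ infinitely often. The schedule ignores responses, so changing $R_1$ changes this integral by only $O(q^n)$. Q.E.D.

Theorem 6 applies when $2jb_j=1+2/\log j$ for large $j$, since $Q_n^2$ is then of order $1/(n\log^2n)$. We have not settled the range between Theorems 5 and 6, which contains $b_j=1/(2j)$. Berbee's criterion [1] suggests that $\sum Q_n^2=\infty$ may be the exact condition when $N(K)=1$, but we have not proved this.
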